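# Basic Inequalities for Gradient and Mirror Descent from One Tangent Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic inequality of Paik, Zhou and Tibshirani compares the objective value at the last iterate of gradient or mirror descent with its value at an arbitrary reference point. We give a short geometric proof under the original assumptions, including constraints, arbitrary norms and variable step sizes. The two sides of the one-step inequality are values of a concave function and a convex function that touch at the old iterate. Their common tangent plane separates them, and the update rule says that the new iterate minimizes this plane. The three-point identity and the three-point lemma, on which the usual proof rests, are not needed. The same argument covers proximal gradient descent and the NoLips algorithm.

## 1 Introduction

This paper gives a simpler proof of the *basic inequality* of Paik et al. (2025). For a convex smooth function $f$, and mirror descent iterates $\theta_t$ with step sizes $\eta_t$ and Bregman divergence $D_\phi$, the inequality reads

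$$f(\theta_T)-f(z)\le \frac{D_\phi(z,\theta_0)-D_\phi(z,\theta_T)}{\sum_{t=0}^{T-1}\eta_t}\qquad\text{for every feasible } z. \tag{1}$$

This is their Theorem 2, and its Euclidean case is their Theorem 1. Their results on training dynamics and on the risk of early stopping are derived from it.

The idea is easiest to see for a gradient step $y=x-\eta\nabla f(x)$. The *old* point $x$ is a stationary point of

$$u\mapsto \eta f(u)-\tfrac12\|u-y\|_2^2 .$$

This function is concave for the allowed step sizes, so $x$ maximizes it. Adding $\frac12\|u-x\|_2^2$ makes it convex without changing its value or gradient at $x$, so the maximum becomes a minimum. Every value of the first function is therefore at most every value of the second. Evaluating the first at $y$ and the second at $z$ gives (1) for one step.

**Summary of Contributions.**

- We prove (1) at full strength for gradient descent and constrained mirror descent (Section 2), using three facts from one-variable calculus. Appendix A checks directly that the iterates are well defined.
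- We obtain the other two basic inequalities of Paik et al. (2025), their Theorems 7 and 8, from the same tangent plane (Section 3).

**Related Work.** The one-step inequality behind (1) is classical; see Beck and Teboulle (2009) for the Euclidean case and Teboulle (2018) for a survey. The shortest earlier proof we know that covers constrained mirror descent is the chain of inequalities in Lu et al. (2018), which builds on Tseng (2008). It rests on the three-point lemma of Chen and Teboulle (1993), as do the proofs in Paik et al. (2025) and its later version (Paik et al., 2026). Zhou et al. (2019) rewrite the update as a Bregman proximal step and then use Chen and Teboulle's analysis. Other routes use an exact identity for unconstrained steps (Azizan and Hassibi, 2019), potential functions (Bansal and Gupta, 2019), or Fenchel duality (Gutman and Peña, 2018).

Two parts of our argument are borrowed. The observation that smoothness matters only through the convexity of $\phi-\eta f$ is the idea of relative smoothness (Birnbaum et al., 2011; Bauschke et al., 2017; Lu et al., 2018; Zhou et al., 2019). The passage from one step to $T$ steps is the standard one.

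The closest viewpoint is that of Léger and Aubin-Frankowski (2023). Our concave function is the one maximized in their $c$-transform. For unconstrained steps, the maximum and minimum properties above correspond to their $c$-concavity and cross-convexity, from which they derive rates through a theory of alternating minimization. That framework treats constraints and proximal terms with a further condition, cross-concavity, which for Bregman costs is again the three-point lemma (Aubin-Frankowski et al., 2025). What we have not seen elsewhere is the use of one tangent plane at the old iterate to handle convexity, smoothness and the constraint together.

## 2 Basic inequalities from one tangent plane

We begin with gradient descent, where the tangent plane is horizontal. The proof for mirror descent can be read independently.

**Definitions and notations.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. We call $f$ *$L$-smooth* on a set if $\|\nabla f(u)-\nabla f(v)\|_*\le L\|u-v\|$ for all $u,v$ in that set. If $\phi$ is differentiable at $v$, we write

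$$D_\phi(u,v):=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle .$$

Thus $D_\phi(\cdot,v)$ is $\phi$ plus an affine function, and its value and gradient vanish at $v$. We call $\phi$ *$\alpha$-strongly convex* on a set if $D_\phi(u,v)\ge\frac\alpha2\|u-v\|^2$ for all $u,v$ in that set for which the left side is defined. When both gradients exist, adding this inequality to the one with $u$ and $v$ exchanged gives

$$\langle\nabla\phi(u)-\nabla\phi(v),u-v\rangle\ge\alpha\|u-v\|^2 .$$

A convex function $\phi:\Omega\to\mathbb R$ is of *Legendre type* if it is differentiable and strictly convex on $\operatorname{int}(\Omega)\neq\emptyset$, and $\|\nabla\phi(u)\|_2\to\infty$ whenever $u\in\operatorname{int}(\Omega)$ tends to a boundary point of $\Omega$.

We use three facts about a function $F$ on a convex set, wherever the gradients involved exist.

- **(F1)** A convex $F$ lies above its tangent planes, and a concave $F$ lies below them.
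- **(F2)** If $\langle\nabla F(u)-\nabla F(v),u-v\rangle\le0$ for all $u,v$ in the set, then $F$ is concave.
- **(F3)** If $v$ minimizes $F$ over the set, then $\langle\nabla F(v),u-v\rangle\ge0$ for all $u$ in the set.

Each follows by restricting to a segment, $q(s)=F(v+s(u-v))$ for $s\in[0,1]$. A convex $q$ satisfies $q(1)\ge q(0)+q'(0)$, a non-increasing derivative makes $q$ concave, and a minimum at $0$ forces $q'(0)\ge0$.

### 2.1 Basic inequality for gradient descent

Starting from any $\theta_0\in\mathbb R^d$, let

$$\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t). \tag{2}$$

**Assumption As1** (Gradient descent setting). *The objective $f:\mathbb R^d\to\mathbb R$ is convex and is $L$-smooth in the Euclidean norm, where $L>0$.*

**Theorem 1** (Paik et al., 2025, Theorem 1). *Let Assumption As1 hold and let $\eta_t\in(0,1/L]$. For all $z\in\mathbb R^d$ and $T\ge1$, the iterates (2) satisfy*

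$$f(\theta_T)-f(z)\le\frac{\|\theta_0-z\|_2^2-\|\theta_T-z\|_2^2}{2\sum_{t=0}^{T-1}\eta_t}.$$

*Proof of Theorem 1.*

*Step 1: One iteration.* Write $(x,y,\eta)=(\theta_t,\theta_{t+1},\eta_t)$, and set

$$G(u):=\eta f(u)-\tfrac12\|u-y\|_2^2,\qquad H(u):=G(u)+\tfrac12\|u-x\|_2^2 .$$

The function $G$ is concave by (F2), because $\eta\nabla f$ is $1$-Lipschitz. The function $H$ is convex, because it is $\eta f$ plus an affine function. By (2), both have zero gradient at $x$. Hence

$$\eta f(y)=G(y)\le G(x)=H(x)\le H(z)=\eta f(z)+\tfrac12\|z-x\|_2^2-\tfrac12\|z-y\|_2^2. \tag{3}$$

*Step 2: Summation.* Taking $z=x$ shows that $f(\theta_t)$ is non-increasing. We may therefore replace $f(y)$ by $f(\theta_T)$ on the left of (3) for each $t<T$. The sum over $t<T$ telescopes to the claim. □

### 2.2 Basic inequality for mirror descent

With a constraint, the tangent plane may tilt. The update rule ensures that it tilts in the direction we need.

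**Assumption As2** (Mirror descent setting). *The sets $\mathcal K\subseteq\Omega\subseteq\mathbb R^d$ are closed and convex, with non-empty interiors. The objective $f:\Omega\to\mathbb R$ is differentiable on $\operatorname{int}(\Omega)$ and convex on $\mathcal K$. The function $\phi:\Omega\to\mathbb R$ is continuous and of Legendre type.*

Put $\mathcal C:=\mathcal K\cap\operatorname{int}(\Omega)$, a convex set. Starting from $\theta_0\in\mathcal C$, let

$$\theta_{t+1}=\operatorname*{arg\,min}_{u\in\mathcal K}\ m_t(u),\qquad m_t(u):=\eta_t\langle\nabla f(\theta_t),u\rangle+D_\phi(u,\theta_t). \tag{4}$$

**Assumption As3** (Curvature). *For some norm $\|\cdot\|$ and constants $\alpha,L>0$, the function $\phi$ is $\alpha$-strongly convex on $\mathcal K$, and $f$ is $L$-smooth on $\mathcal C$.*

The iterates exist and stay in $\mathcal C$, so that (4) and (1) make sense. This standard fact is proved in Lemma A1.

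**Theorem 2** (Paik et al., 2025, Theorem 2). *Let Assumptions As2 and As3 hold and let $\eta_t\in(0,\alpha/L]$. For all $z\in\mathcal K$ and $T\ge1$, the iterates (4) satisfy*

$$f(\theta_T)-f(z)\le\frac{D_\phi(z,\theta_0)-D_\phi(z,\theta_T)}{\sum_{t=0}^{T-1}\eta_t}.$$

*Proof of Theorem 2.*

*Step 1: One iteration.* Write $(x,y,\eta)=(\theta_t,\theta_{t+1},\eta_t)$, and set

$$G:=\eta f-D_\phi(\cdot,y),\qquad H:=G+D_\phi(\cdot,x).$$

Up to affine terms, $G$ is $\eta f-\phi$ and $H$ is $\eta f$. So $H$ is convex on $\mathcal K$, and $G$ is concave on $\mathcal C$ by (F2), since

$$\langle\nabla G(u)-\nabla G(v),u-v\rangle\le(\eta L-\alpha)\|u-v\|^2\le0 .$$

The two functions have the same tangent plane $A$ at $x$. Its slope is

$$\nabla G(x)=\eta\nabla f(x)-\nabla\phi(x)+\nabla\phi(y)=\nabla m_t(y).$$

Since $y$ minimizes $m_t$ over $\mathcal K$, (F3) gives $A(y)\le A(z)$. By (F1),

$$\eta f(y)=G(y)\le A(y)\le A(z)\le H(z)=\eta f(z)+D_\phi(z,x)-D_\phi(z,y). \tag{5}$$

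*Step 2: Summation.* Taking $z=x$ and using $D_\phi\ge0$ shows that $f(\theta_t)$ is non-increasing. Replace $f(y)$ by $f(\theta_T)$ on the left of (5) and sum over $t<T$. The divergences telescope, which proves the claim. □

No derivative is taken at $z$, so reference points on the boundary of $\Omega$ are included. For a constant step size $\eta$, the sum of the step sizes in both theorems is $\eta T$.

**Comparison with existing literature.** Let $\ell(u):=f(x)+\langle\nabla f(x),u-x\rangle$. In our notation, the argument of Lu et al. (2018) is

$$\begin{aligned}
\eta f(y)&\le\eta\ell(y)+D_\phi(y,x)\\
&\le\eta\ell(z)+D_\phi(z,x)-D_\phi(z,y)\\
&\le\eta f(z)+D_\phi(z,x)-D_\phi(z,y).
\end{aligned}\tag{6}$$

The first line is obtained by showing that $\phi-\eta f$ is convex and rearranging its tangent inequality. The second line is the three-point lemma. To prove that lemma, one establishes the identity

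$$D_\phi(z,x)-D_\phi(z,y)-D_\phi(y,x)=\langle\nabla\phi(y)-\nabla\phi(x),z-y\rangle \tag{7}$$

and combines it with (F3). The table lists what each proof needs beyond (F1)–(F3), well-defined iterates and the final summation.

| Ingredient | Paik et al. (2025) | Lu et al. (2018) | This paper |
|---|---|---|---|
| Comparing the curvatures of $\eta f$ and $\phi$ | yes | yes | yes |
| Three-point identity (7) | yes | yes | no |
| Three-point lemma | yes | yes | no |
| Introducing and cancelling $D_\phi(y,x)$ | yes | yes | no |
| Separate lemma for monotonicity of $f(\theta_t)$ | yes | no | no |

The estimates themselves are not new: the three gaps in (5) equal the three gaps in (6). The simplification lies in how they are verified. Each inequality in (5) is a direct instance of (F1) or (F3), and the two end values are read off from the definitions of $G$ and $H$. The three-point identity, the lemma and the accompanying rearrangements are replaced by the observation $\nabla G(x)=\nabla m_t(y)$. For gradient descent, the usual expansion of $\|x-\eta\nabla f(x)-z\|_2^2$ and cancellation of $\|\nabla f(x)\|_2^2$ disappear in the same way.

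## 3 Other iterative algorithms

A non-smooth convex term can be added to every member of the chain (5).

**Assumption As4** (Composite setting). *The sets $\mathcal C\subseteq\mathcal K\subseteq\mathbb R^d$ are convex. The functions $g$, $h$ and $\phi$ are finite and convex on $\mathcal K$, and $f=g+h$. Both $g$ and $\phi$ are defined near, and differentiable at, every point of $\mathcal C$.*

**Theorem 3** (Basic inequality for composite updates). *Let Assumption As4 hold. For each $t$, suppose that $\eta_t>0$, that $\eta_tg-\phi$ is concave on $\mathcal C$, that $\theta_t\in\mathcal C$, and that*

$$\theta_{t+1}\in\operatorname*{arg\,min}_{u\in\mathcal K}\big\{\eta_t\langle\nabla g(\theta_t),u\rangle+D_\phi(u,\theta_t)+\eta_th(u)\big\}.$$

*Then (1) holds for all $z\in\mathcal K$ and $T\ge1$.*

*Proof of Theorem 3.* Define $x,y,\eta,m_t,G,H,A$ as in Section 2.2, with $g$ in place of $f$. Again $G$ is concave on $\mathcal C$, $H$ is convex on $\mathcal K$, and $A$ has slope $\nabla m_t(y)$. For $s\in(0,1]$, minimality of $y$ and convexity of $h$ give

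$$0\le m_t(y+s(z-y))-m_t(y)+s\eta\big(h(z)-h(y)\big).$$

Dividing by $s$ and letting $s\downarrow0$ yields the middle inequality in

$$G(y)+\eta h(y)\le A(y)+\eta h(y)\le A(z)+\eta h(z)\le H(z)+\eta h(z).$$

The outer inequalities are (F1). The two ends are $\eta f(y)$ and $\eta f(z)+D_\phi(z,x)-D_\phi(z,y)$, so Step 2 of Theorem 2 applies unchanged. □

**Notable example: Proximal gradient descent.** Take $\mathcal K=\mathbb R^d$ and $\phi=\frac12\|\cdot\|_2^2$. By (F2), the concavity hypothesis holds if $g$ is $L$-smooth on a convex set $\mathcal C$ containing the iterates and $\eta_t\le1/L$. If $g=0$, it holds for every $\eta_t>0$. These are the two cases of Theorem 7 of Paik et al. (2025).

**Notable example: NoLips algorithm.** Under Assumption As2, take $h=0$ and $\mathcal C=\mathcal K\cap\operatorname{int}(\Omega)$, and suppose that $L\phi-f$ is convex on $\mathcal C$. Any sequence generated by (4) from $\theta_0\in\mathcal C$ stays in $\mathcal C$ by Lemma A1(a). For $\eta_t\in(0,1/L]$, the function

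$$\eta_tf-\phi=-\eta_t(L\phi-f)-(1-\eta_tL)\phi$$

is concave on $\mathcal C$. This gives Theorem 8 of Paik et al. (2025), whose proof also takes $\theta_0\in\mathcal C$.

## 4 Discussion

All four basic inequalities of Paik et al. (2025) follow from a concave and a convex function touching at the old iterate. The upper bound on the step size is used only for $G$, and convexity of the objective only for $H$. This makes the effect of changing either hypothesis easy to see.

For gradient descent on a convex differentiable $f$, the point $x$ minimizes $H$ for every $\eta>0$. Hence $G(y)\le H(z)$ holds for all $z$ exactly when it holds at $z=x$, where it is the familiar backtracking test $f(y)\le f(x)-\frac\eta2\|\nabla f(x)\|_2^2$. For $f=\frac L2\|\cdot\|_2^2$ and $x\ne0$, the test reads $(1-\eta L)^2\le1-\eta L$. The step size range in Theorem 1 therefore cannot be enlarged.

If $f-\mu\phi$ is convex on $\mathcal K$ in Theorem 2, we may instead take $H=G+(1-\eta\mu)D_\phi(\cdot,x)$. This function is still convex and has the same tangent plane at $x$. So (5) holds with the factor $1-\eta\mu$ in front of $D_\phi(z,x)$, which is the contraction behind the linear rate of Lu et al. (2018).

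## A Regarding Section 2: The iterates are well defined

The following fact is usually deduced from subdifferential calculus (Rockafellar, 1970, Sections 23 and 26). We prove it directly, so that nothing above depends on an outside result.

**Lemma A1** (Well-definedness of mirror descent). *Let Assumption As2 hold, and let $\theta_t\in\mathcal C=\mathcal K\cap\operatorname{int}(\Omega)$.*

*(a) Every minimizer of $m_t$ over $\mathcal K$ lies in $\mathcal C$.*

*(b) If Assumption As3 also holds, there is exactly one minimizer.*

*Proof of Lemma A1.* Write $m=m_t$, which is $\phi$ plus an affine function.

(a). Let $y$ be a minimizer. Choose a closed Euclidean ball in $\operatorname{int}(\mathcal K)$ with center $w$ and radius $r>0$, and let $M$ be the maximum of $m$ on it. For $s\in(0,1)$, the point $u=y+s(w-y)$ lies in $\operatorname{int}(\mathcal K)\subseteq\operatorname{int}(\Omega)$. By (F1),

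$$\langle\nabla m(u),u-y\rangle\ge m(u)-m(y)\ge0 .$$

Since $w-u=\frac{1-s}{s}(u-y)$, we also have $\langle\nabla m(u),w-u\rangle\ge0$. For every Euclidean unit vector $e$, (F1) now gives

$$M\ge m(w+re)\ge m(u)+\langle\nabla m(u),w+re-u\rangle\ge m(y)+r\langle\nabla m(u),e\rangle .$$

Thus $\|\nabla m(u)\|_2\le(M-m(y))/r$ for all $s\in(0,1)$. Since $\nabla\phi-\nabla m$ is constant, $\nabla\phi(u)$ stays bounded as $s\downarrow0$ and $u\to y$. The Legendre property then excludes $y\in\partial\Omega$.

(b). On the closed set $\mathcal K$, the function $m$ is continuous and satisfies

$$m(u)\ge\eta_t\langle\nabla f(\theta_t),u\rangle+\tfrac\alpha2\|u-\theta_t\|^2 .$$

Its sublevel sets in $\mathcal K$ are therefore compact, and a minimizer exists. By (a), all minimizers lie in the convex set $\mathcal C$, where $m$ is strictly convex. Hence the minimizer is unique. □
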